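# A viscosity splitting algorithm for inconsistent monotone inclusions, and the failure of drift correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be inverse-strongly monotone and $B$ maximal monotone in a Hilbert space. When $A+B$ has no zero, one looks for normal solutions, the points at which the residual is smallest. If such points exist, the forward-backward iterates drift along the least residual $v$. We show that the iterates need not converge after this drift is subtracted, even for gradient descent in $\mathbb R^3$. In finite dimension we characterize their nontrivial cluster sets, for every normal solution set on which $\langle\cdot,v\rangle$ is bounded above. Bounded Douglas–Rachford shadow sequences of monotone operators can diverge as well.

We then give a viscosity algorithm that needs no knowledge of $v$. Its step sizes may vary arbitrarily in a compact subinterval of the usual range, and its viscosity parameters satisfy $\alpha_n\to0$ and $\liminf n\alpha_n>0$. It converges strongly to a normal solution if one exists, and it is unbounded otherwise. In the first case it recovers $v$ with error $o(1/n)$, a rate that no deterministic method improves in infinite dimension.

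**Keywords:** zero point; normal solution; minimal displacement vector; splitting algorithm; viscosity approximation

## 1 Introduction; preliminaries

Throughout, $H$ is a real Hilbert space and $C$ is a nonempty closed convex subset of $H$. The mapping $A:C\to H$ is *$\kappa$-inverse-strongly monotone*, that is, $\kappa>0$ and
$$\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
The operator $B$ is maximal monotone, with $\operatorname{Dom}(B)\subset C$. We write
$$M=A+B,\qquad J_r=(I+rB)^{-1},\qquad T_r=J_r(I-rA).$$
Step sizes are subject only to
$$0<a\le r_n\le b<2\kappa,\tag{1.1}$$
and $t_n=r_0+\dots+r_{n-1}$, with $t_0=0$. Standard facts on monotone operators are taken from [2].

By Lemma 1.1 below, $M$ is maximal monotone. Hence the closure of its range is convex and has a unique element $v$ of least norm. We call $v$ the *least residual* and
$$Z=M^{-1}(v)$$
the set of *normal solutions*. This closed convex set consists of the minimizers of $x\mapsto\operatorname{dist}(0,Mx)$, and it equals $M^{-1}(0)$ when $M$ has a zero. If $B=0$ and $A=I-T$ with $T:H\to H$ nonexpansive, then $v$ is the *minimal displacement vector* of $T$ and $Z=\{x:x-Tx=v\}$.

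Zhang [1, Theorem 2.4] proved strong convergence of a viscosity splitting algorithm without any bound on the variation of $\{r_n\}$. Like most theorems of its kind, it assumes that $M$ has a zero. We ask what can be computed without this assumption.

The vector $v$ is well understood. Pazy [3] showed that $T^nx/n\to-v$. Baillon, Bruck and Reich [4] showed that $T^nx-T^{n+1}x\to v$ for averaged $T$. Park and Ryu [5] obtained the optimal worst-case order $1/n$ for estimating $v$.

Less is known about $Z$. The normal problem for sums of monotone operators is due to Bauschke, Hare and Moursi [6], and Moursi [7] studied it for forward-backward splitting. When $Z\ne\emptyset$, the drift-corrected sequence $\{T^nx+nv\}$ is Fejér monotone, and it converges if $T$ is affine and averaged [8]. For averaged $T$ in finite dimension, Bauschke, Dao and Moursi [9] proved convergence when $Z$ has codimension at most one. Higher codimension was left open, and we know of no later answer. Douglas–Rachford shadow sequences converge weakly for two convex sets [10] and, under a dual feasibility condition, for subdifferentials [11], provided that normal solutions exist. See [12] for recent work on feasibility problems.

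We first settle the question on drift correction (Theorem 2.2 and Corollaries 2.3, 2.4). The answer is negative from codimension two on. Moreover, the whole forward-backward orbit may fail to determine $Z$. We then show that two coupled viscosity iterations do find a normal solution whenever there is one (Theorems 2.5, 2.6).

Correcting an unsolvable problem by its least residual is an old idea; for monotone mappings see Popov [13]. Moving anchors and $o(1/n)$ rates occur, for solvable problems, in [14, 15].

The proofs rest on four lemmas.

**Lemma 1.1** *The operator $M$ is maximal monotone. For $0<r<2\kappa$, the mapping $I-rA$ is nonexpansive and*
$$\|T_rx-T_ry\|^2\le\|x-y\|^2-\Big(1-\frac r{2\kappa}\Big)\|(x-T_rx)-(y-T_ry)\|^2,\quad\forall x,y\in C.\tag{1.2}$$

*Proof* For $r<\kappa$ and $y\in H$, the mapping $x\mapsto J_r(y-rAx)$ is a contraction of $C$. Its fixed point solves $y\in x+rMx$, so Minty's theorem gives maximality. Nonexpansiveness of $I-rA$ follows by expanding the square.

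Put $d=x-y$, $e=(x-T_rx)-(y-T_ry)$ and $h=Ax-Ay$. Monotonicity of $B$ gives $\langle e-rh,d-e\rangle\ge0$. Hence
$$\langle e,d\rangle\ge\|e\|^2+r\kappa\|h\|^2-r\|h\|\|e\|\ge\Big(1-\frac r{4\kappa}\Big)\|e\|^2,$$
which is (1.2). □

**Lemma 1.2** *Let $0<r<2\kappa$, $x\in C$ and $w\in H$. Put $x^+=J_r(x-rAx+rw)$ and $g=w+(x-x^+)/r$. Whenever $m\in Mz$,*
$$\langle g-m,x^+-z\rangle\ge-\frac1{4\kappa}\|x-x^+\|^2,\tag{1.3}$$
$$\|x^+-z\|^2\le\|x-z\|^2-\Big(1-\frac r{2\kappa}\Big)\|x-x^+\|^2+2r\langle w-m,x^+-z\rangle.\tag{1.4}$$
*Moreover,*
$$\langle g-v,v\rangle\ge0,\qquad\operatorname{dist}(w,Mx^+)\le\|x-x^+\|/r.\tag{1.5}$$

*Proof* Since $g-Ax\in Bx^+$ and $m-Az\in Bz$,
$$\langle g-m,x^+-z\rangle\ge\langle Ax-Az,x^+-z\rangle\ge\kappa\|Ax-Az\|^2-\|Ax-Az\|\|x-x^+\|.$$
This gives (1.3). Substituting (1.3) into
$$\|x^+-z\|^2=\|x-z\|^2-\|x-x^+\|^2-2r\langle g-w,x^+-z\rangle$$
gives (1.4).

For (1.5) we argue as Brézis and Haraux [16] do. For $\varepsilon>0$, choose $z_\varepsilon$ with $g-\varepsilon z_\varepsilon\in Mz_\varepsilon$. By (1.3), $\varepsilon\|z_\varepsilon\|^2$ stays bounded as $\varepsilon\to0$. Thus $\varepsilon z_\varepsilon\to0$, so $g$ lies in the closure of the range of $M$, and $\langle g-v,v\rangle\ge0$. Finally,
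$$w+r^{-1}\big((I-rA)x-(I-rA)x^+\big)\in Mx^+,$$
and $I-rA$ is nonexpansive. □

**Lemma 1.3** *If $z\in Z$, then $z-sv\in Z$ for all $s\ge0$, and $T_rz=z-rv$ for $0<r<2\kappa$.*

*Proof* Let $g=(z-T_rz)/r$. From $g-Az\in BT_rz$ and $v-Az\in Bz$ we get $\langle g-v,g\rangle\le0$. Together with (1.5), this forces $g=v$. By (1.5) again, $\operatorname{dist}(0,MT_rz)\le\|v\|$, so $z-rv\in Z$. Repeating this step covers the whole half-line. □

**Lemma 1.4** [17] *Let $a_n\ge0$ and $a_{n+1}\le(1-\mu_n)a_n+\mu_n\omega_n$, where $\mu_n\in(0,1)$, $\sum\mu_n=\infty$ and $\limsup\omega_n\le0$. Then $a_n\to0$.*

## 2 Main results

We begin with the forward-backward iteration
$$x_{n+1}=T_{r_n}x_n\tag{2.1}$$
and its *corrected iterates* $x_n+t_nv$.

Given a unit vector $v$, call a nonempty closed convex set $Z$ *admissible* if

- $Z-sv\subset Z$ for all $s\ge0$, and
- $\langle\cdot,v\rangle$ is bounded above on $Z$.

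By Lemma 1.3, every normal solution set has the first property. The second is a restriction. The simplest admissible set is the half-line $\{-sv:s\ge0\}$.

The next lemma shows that the corrected iterates can follow any bounded polygon orthogonal to $v$ that strictly approaches every point of $Z$.

**Lemma 2.1** *Let $v$ be a unit vector, let $Z_0$ be admissible, and let $\{r_n\}$ satisfy (1.1). Let $\{\xi_k\}_{k\ge0}$ be bounded, with $\xi_k-\xi_0\perp v$ and*
$$\inf_{z\in Z_0}\langle\xi_{k-1}-\xi_k,\xi_k-z\rangle>0,\quad\forall k\ge1.\tag{2.2}$$
*Then there are a sequence $\{x_n\}$, points $\eta_k$ with $\eta_k-\xi_k\to0$, and integers $0=n_0<n_1<\cdots$ with $n_k\ge kn_{k-1}$, having the following properties.*

(i) *$x_{n_k}+t_{n_k}v=\eta_k$, and $x_n+t_nv\in[\eta_{k-1},\eta_k]$ for $n_{k-1}\le n\le n_k$.*

(ii) *For every admissible $Z\subset Z_0$ there is a convex Lipschitz function $\varphi:H\to\mathbb R$ such that, for $A\equiv v$ and $B=\partial\varphi$, the least residual is $v$, the normal solution set is $Z$, and $\{x_n\}$ satisfies (2.1).*

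*Proof* Let $c_k$ be the smaller of $1$ and the infimum in (2.2). Put
$$L=1+\sup_{k,m}\|\xi_k-\xi_m\|,\qquad h=\max\Big\{0,\sup_{z\in Z_0}\langle z-\xi_0,v\rangle\Big\}.$$
Write $\theta_k=t_{n_k}$ and $\tau_k=\theta_k-\theta_{k-1}$. For $k=1,2,\dots$, first take $n_k\ge kn_{k-1}$ large and then take $\varepsilon_k>0$ small, so that $\tau_k\ge1$ and
$$\begin{gathered}\tau_k\varepsilon_{k-1}\ge L^2+1\quad(k\ge2),\qquad\varepsilon_k(h+\theta_k)\le c_k/2,\\ L^2/\tau_k+\varepsilon_k\le2^{-k}\min\big(\{1\}\cup\{c_j/\tau_j:1\le j<k\}\big).\end{gathered}\tag{2.3}$$
Define
$$\eta_k=\xi_k+\Big(\sum_{j>k}\varepsilon_j\Big)v,\qquad\zeta_k=\eta_k-\theta_kv,\qquad s_k=\frac{\eta_{k-1}-\eta_k}{\tau_k}.$$
Then $\|\eta_k-\eta_m\|\le L$, $\langle s_k,v\rangle=\varepsilon_k/\tau_k$ and $\zeta_{k-1}-\zeta_k=\tau_k(s_k+v)$. Set
$$x_n=\zeta_{k-1}-(t_n-\theta_{k-1})(s_k+v),\quad n_{k-1}\le n\le n_k.$$
This gives (i), and these $x_n$ lie on the segment $[\zeta_{k-1},\zeta_k]$.

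Next put
$$e_k=\sum_{j>k}\big(\tau_j\|s_j\|^2+\varepsilon_j\big)>0,\qquad\ell_k(x)=e_k+\langle s_k,x-\zeta_k\rangle.$$
By (2.3), $\tau_ke_k\le c_k/2$ for $k\ge1$. Also $\ell_k(\zeta_k)=e_k$ and $\ell_k(\zeta_{k-1})=e_{k-1}$. We claim that
$$\ell_k(\zeta_m)\le e_m\quad\text{for all }k\ge1,\ m\ge0,\qquad\ell_k\le0\ \text{ on }Z_0.\tag{2.4}$$
For $m>k$,
$$\tau_k\ell_k(\zeta_m)=\tau_ke_k+\langle\eta_{k-1}-\eta_k,\eta_m-\eta_k\rangle-(\theta_m-\theta_k)\varepsilon_k\le1+L^2-\tau_{k+1}\varepsilon_k\le0.$$
For $m\le k-2$,
$$\ell_k(\zeta_m)=e_{k-1}+\langle s_k,\zeta_m-\zeta_{k-1}\rangle\le e_{k-1}+\frac{L^2+\theta_{k-1}\varepsilon_k}{\tau_k}\le e_{k-1}+\varepsilon_{k-1}\le e_{k-2}\le e_m.$$
For $z\in Z_0$,
$$\tau_k\ell_k(z)\le\tau_ke_k+\langle\xi_{k-1}-\xi_k,z-\xi_k\rangle+\varepsilon_k(h+\theta_k)\le0.$$
This proves (2.4).

Now fix an admissible $Z\subset Z_0$, and consider the convex functions
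$$q_j(x)=\operatorname{dist}(x,Z)+\frac1j\Big(\langle x,v\rangle-\sup_{z\in Z}\langle z,v\rangle\Big),\quad j\ge1.$$
All of them are nonpositive on $Z$, and at each $x\notin Z$ some $q_j$ is positive. We have $\operatorname{dist}(\zeta_k,Z)\le\operatorname{dist}(\eta_k,Z)$, which is bounded, while $\langle\zeta_k,v\rangle\to-\infty$. So for fixed $j$, only finitely many of the numbers $q_j(\zeta_k)$ are positive. Choose $\delta_j\in(0,1]$ with $\delta_jq_j(\zeta_k)\le e_k$ for all $k$, and set
$$\varphi=\max\Big\{0,\ \sup_k\ell_k,\ \sup_j\delta_jq_j\Big\}.$$
The pieces are uniformly Lipschitz, and $\varphi$ vanishes exactly on $Z$. In particular, $\varphi$ is finite, convex and Lipschitz.

Every piece is convex and is at most $\ell_k$ at both ends of $[\zeta_{k-1},\zeta_k]$. Hence $\varphi=\ell_k$ on this segment, and $s_k\in\partial\varphi$ there. For $n_{k-1}\le n<n_k$ we obtain
$$x_n-r_nv-x_{n+1}=r_ns_k\in r_n\partial\varphi(x_{n+1}),$$
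which is (2.1).

Finally, every piece is nonincreasing in the direction $-v$. Therefore $\langle s,v\rangle\ge0$ for every subgradient $s$ of $\varphi$, and so $\|v+s\|^2\ge1+\|s\|^2$. The least residual is thus $v$, and it is attained exactly on $\operatorname{argmin}\varphi=Z$. □

**Theorem 2.2** *Let $H$ be finite-dimensional, let $v$ be a unit vector, let $Z$ be admissible, and let $\{r_n\}$ satisfy (1.1). For a set $\Omega\subset H$ with more than one point, the following are equivalent.*

(i) *$\Omega$ is the cluster set of $\{x_n+t_nv\}$ for some orbit (2.1) of a problem with least residual $v$ and normal solution set $Z$.*

(ii) *$\Omega$ is compact and connected, and each point of $Z$ is equidistant from all points of $\Omega$.*

*In* (i) *one can take $A\equiv v$ and $B=\partial\varphi$, with $\varphi$ convex and Lipschitz. The corrected iterates converge for all problems with these $v$ and $Z$ if and only if the affine hull of $Z$ has codimension at most one.*

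*Proof* Assume (i), and write $\hat x_n=x_n+t_nv$. For $z\in Z$, apply (1.2) with $y=z-t_nv$ and use Lemma 1.3:
$$\|\hat x_{n+1}-z\|^2\le\|\hat x_n-z\|^2-\Big(1-\frac b{2\kappa}\Big)\|\hat x_{n+1}-\hat x_n\|^2.$$
Thus $\|\hat x_n-z\|$ converges and $\hat x_{n+1}-\hat x_n\to0$. A bounded sequence in finite dimension whose increments vanish has a compact connected cluster set. This proves (ii).

Assume (ii). Let $N=(Z-Z)^\perp$, and note that $N\subset v^\perp$. Equidistance gives $\Omega-\Omega\subset N$. So all points of $\Omega$ have the same projection $o$ onto the affine hull of $Z$, and
$$\Omega\subset\Sigma:=\{x\in o+N:\|x-o\|=\rho\}$$
for some $\rho>0$.

For each $j\ge1$, take a finite chain in $\Omega$ with links shorter than $\rho/j$ that passes within $1/j$ of every point of $\Omega$. Let each chain start where the preceding one ends. This is possible because $\Omega$ is compact and connected. Replace the links by shortest arcs of $\Sigma$. Subdivide these arcs so finely that the squared central angles of the $j$th chain have sum at most $2^{-j}$.

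We obtain points $\omega_k\in\Sigma$ with cluster set $\Omega$, whose successive angles $\psi_k$ satisfy $\sum\psi_k^2\le1$. Put
$$\mu_k=\prod_{j>k}\frac{1+2^{-j}}{\cos\psi_j},\qquad\xi_k=o+\mu_k(\omega_k-o).$$
Then $\mu_k\to1$. For every $z\in Z$,
$$\langle\xi_{k-1}-\xi_k,\xi_k-z\rangle=\rho^2\mu_k(\mu_{k-1}\cos\psi_k-\mu_k)=2^{-k}\rho^2\mu_k^2>0.$$
Apply Lemma 2.1 with $Z_0=Z$. Since $\eta_k-\omega_k\to0$ and $\eta_k-\eta_{k-1}\to0$, the corrected iterates have cluster set $\Omega$.

For the last assertion, observe that $\Sigma$ has at most two points if $\dim N\le1$, and contains a circle if $\dim N\ge2$. □

**Corollary 2.3** *There is a convex function $W:\mathbb R^3\to\mathbb R$ with $1$-Lipschitz gradient such that the firmly nonexpansive mapping $T=I-\nabla W$ attains its minimal displacement vector $v$ and, for some $x$, the cluster set of*
$$T^nx+nv=T^nx-T^n0$$
*is a circle. The Cesàro means of this sequence also diverge.*

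*Proof* Use Theorem 2.2 with $r_n\equiv1$, $Z=\{-sv:s\ge0\}$ and $\Omega$ the unit circle of $v^\perp$. Let $W$ be the Moreau envelope of $\varphi+\langle v,\cdot\rangle$. Then $T=(I+M)^{-1}=T_1$, the range of $I-T$ is that of $M$, and $T^n0=-nv$. Since $n_k\ge kn_{k-1}$, the mean of the first $n_k$ corrected iterates differs from $\eta_k$ by $o(1)$. □

**Corollary 2.4** *Let $H=\mathbb R^2$ and $v=(0,1)$, and let $\{r_n\}$ satisfy (1.1). There is one sequence $\{x_n\}$ with $x_n+t_nv\to(1,0)$ that is, for every $c\ge0$, the orbit (2.1) of a problem with $A\equiv v$, least residual $v$ and $Z=\{-c\}\times(-\infty,0]$. Hence no procedure that sees only the orbit, the step sizes and $v$ can approximate normal solutions for all problems.*

*Proof* Apply Lemma 2.1 with $Z_0=(-\infty,0]^2$ and $\xi_k=(1+2^{-k},0)$. □

We turn to the algorithm, in an arbitrary Hilbert space. Its first part estimates $v$ by a viscosity iteration in which the iterate and the anchor attract each other with equal weights.

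**Theorem 2.5** *Let $\{r_n\}$ satisfy (1.1), and put*
$$\lambda_n=\frac1{2n+4},\qquad\sigma_n=\frac1{n+1}\sum_{j<n}(j+1)r_j.$$
*Starting from $p_0=u_0\in C$, define*
$$\begin{cases}p_{n+1}=\lambda_nu_n+(1-\lambda_n)T_{r_n}p_n,\\ u_{n+1}=(1-\lambda_n)u_n+\lambda_nT_{r_n}p_n,\end{cases}\qquad w_n=\frac{\sum_{k=1}^n(u_k-p_k)}{\sum_{k=1}^n\sigma_k}\quad(n\ge1).\tag{2.5}$$
*Then $w_n\to v$ strongly. If $Z\ne\emptyset$ and $R=\operatorname{dist}(p_0,Z)$, then*
$$\|w_n-v\|\le\frac{8R}{a(n+1)}\qquad\text{and}\qquad\lim_{n\to\infty}n\|w_n-v\|=0.\tag{2.6}$$

*Proof* Define nonnegative numbers by $s_0=s_0'=0$ and
$$s_{n+1}=\lambda_ns_n'+(1-\lambda_n)(s_n+r_n),\qquad s_{n+1}'=(1-\lambda_n)s_n'+\lambda_n(s_n+r_n).$$
Since $1-2\lambda_n=(n+1)/(n+2)$, induction gives $s_n-s_n'=\sigma_n$. Fix $z\in\operatorname{Dom}(B)$, and put $q_n=T_{r_n}p_n$ and
$$P_n=p_n-z+s_nv,\qquad U_n=u_n-z+s_n'v,\qquad Q_n=q_n-z+(s_n+r_n)v.$$
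Let
$$E_n=\|P_n\|^2+\|U_n\|^2,\qquad d_n=U_n-P_n=u_n-p_n-\sigma_nv.$$
Then $\|d_n\|^2\le2E_n$. Since $\sigma_k\ge ak/2$,
$$\|w_n-v\|\le\frac4{an(n+1)}\sum_{k=1}^n\|d_k\|.\tag{2.7}$$
We have $P_{n+1}=\lambda_nU_n+(1-\lambda_n)Q_n$ and $U_{n+1}=(1-\lambda_n)U_n+\lambda_nQ_n$. Hence $d_{n+1}=(1-2\lambda_n)(U_n-Q_n)$, and
$$\begin{aligned}E_{n+1}&=\|Q_n\|^2+\|U_n\|^2-2\lambda_n(1-\lambda_n)\|U_n-Q_n\|^2\\&\le E_n+\|Q_n\|^2-\|P_n\|^2-\frac{\|d_{n+1}\|^2}{n+2}.\end{aligned}\tag{2.8}$$

*Case 1: $Z\ne\emptyset$.* Take $z=\operatorname{Proj}_Zp_0$. By Lemma 1.3, $Q_n=T_{r_n}p_n-T_{r_n}(z-s_nv)$, so $\|Q_n\|\le\|P_n\|$. Now (2.8) yields
$$\|d_n\|\le2R,\qquad\sum_{n\ge1}\frac{\|d_n\|^2}{n+1}\le2R^2.\tag{2.9}$$
The first bound and (2.7) give the inequality in (2.6). By Kronecker's lemma, the second bound gives $n^{-1}\sum_{k\le n}\|d_k\|^2\to0$. The Cauchy–Schwarz inequality and (2.7) then give the limit in (2.6).

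*Case 2: $Z=\emptyset$.* Let $m\in Mz$ and $g_n=(p_n-q_n)/r_n$. Then $P_n=Q_n+r_n(g_n-v)$. By (1.5) and (1.3),
$$\langle g_n-v,Q_n\rangle\ge\langle g_n-v,q_n-z\rangle\ge-\frac{r_n^2}{4\kappa}\|g_n\|^2-\|m-v\|\|q_n-z\|.$$
It follows that
$$\|Q_n\|^2-\|P_n\|^2\le r_n^2\Big(\frac b{2\kappa}\|g_n\|^2-\|g_n-v\|^2\Big)+2b\|m-v\|\|q_n-z\|.$$
The first term on the right is bounded above, because $b<2\kappa$.

The number $L=\sup_n\|T_{r_n}p_0-p_0\|$ is finite, since $T_r$ is nonexpansive and $\|T_rz-z\|\le r\|m\|$. By induction, $p_n$ and $u_n$ lie within $Ln$ of $p_0$, and $q_n$ lies within $L(n+1)$ of $p_0$. Summing (2.8), we find
$$\limsup_{n\to\infty}\frac{\|d_n\|^2}{n^2}\le2bL\|m-v\|.$$
Neither $d_n$ nor $L$ depends on $(z,m)$, and $m$ can be taken arbitrarily close to $v$. So $d_n=o(n)$, and (2.7) gives $w_n\to v$. □

The second part feeds $w_n$ into the viscosity splitting step of [1].

**Theorem 2.6** *Let $f:C\to C$ be a contraction with coefficient $\gamma<1$, and let $\{w_n\}$ be given by (2.5). Starting from $x_1\in C$, define*
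$$\begin{cases}y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)J_{r_n}(y_n-r_nAy_n+r_nw_n),\quad n\ge1.\end{cases}\tag{2.10}$$
*Suppose that*

(a) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\liminf_{n\to\infty}n\alpha_n>0$;*

(b) *$0\le\beta_n\le\bar\beta<1$;*

(c) *$0<a\le r_n\le b<2\kappa$.*

*If $Z\ne\emptyset$, then $\{x_n\}$ converges strongly to the unique $\bar x\in Z$ with*
$$\langle f(\bar x)-\bar x,z-\bar x\rangle\le0,\quad\forall z\in Z.$$
*If $Z=\emptyset$, then $\{x_n\}$ is unbounded.*

*Proof* Put $z_n=J_{r_n}(y_n-r_nAy_n+r_nw_n)$ and $\nu=1-b/(2\kappa)$. For $m\in Mz$, convexity and (1.4) give
$$\|x_{n+1}-z\|^2\le\beta_n\|x_n-z\|^2+(1-\beta_n)\big(\|y_n-z\|^2-\nu\|y_n-z_n\|^2+2r_n\langle w_n-m,z_n-z\rangle\big).\tag{2.11}$$
We also use the following fact.

$(*)$ If $y_n\rightharpoonup y$ and $y_n-z_n\to0$ along a subsequence, then $y\in Z$.

Indeed, (1.5) and $w_n\to v$ give $\operatorname{dist}(v,Mz_n)\to0$ along that subsequence, and the graph of $M$ is sequentially weak-strong closed.

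Suppose that $Z\ne\emptyset$, and let $\bar x$ be the fixed point of the contraction $\operatorname{Proj}_Zf$. By (a) and (2.6),
$$\delta_n:=b\|w_n-v\|/\alpha_n\to0.$$
Since $\bar x=J_{r_n}(\bar x-r_nA\bar x+r_nv)$,
$$\|z_n-\bar x\|\le\|y_n-\bar x\|+\alpha_n\delta_n\le\big(1-(1-\gamma)\alpha_n\big)\|x_n-\bar x\|+\alpha_n\big(\|f(\bar x)-\bar x\|+\delta_n\big).$$
By induction, $\{x_n\}$ is bounded, and so are $\{y_n\}$ and $\{z_n\}$. The inequality $\|X+Y\|^2\le\|X\|^2+2\langle Y,X+Y\rangle$, with $Y=\alpha_n(f(\bar x)-\bar x)$, gives
$$\|y_n-\bar x\|^2\le\big(1-(1-\gamma)\alpha_n\big)\|x_n-\bar x\|^2+2\alpha_n\langle f(\bar x)-\bar x,y_n-\bar x\rangle.$$
Insert this into (2.11) with $(z,m)=(\bar x,v)$. We obtain
$$\|x_{n+1}-\bar x\|^2\le(1-\mu_n)\|x_n-\bar x\|^2+\mu_n\omega_n,$$
where $\mu_n=(1-\beta_n)(1-\gamma)\alpha_n$ and
$$(1-\gamma)\omega_n=2\langle f(\bar x)-\bar x,y_n-\bar x\rangle+2\delta_n\|z_n-\bar x\|-\frac\nu{\alpha_n}\|y_n-z_n\|^2.$$
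Suppose that $\omega_n\ge\varepsilon>0$ along a subsequence. Along it, $\|y_n-z_n\|^2=O(\alpha_n)$. By $(*)$, a further subsequence of $\{y_n\}$ converges weakly to a point of $Z$. Along that subsequence $\limsup\omega_n\le0$, a contradiction. Thus $\limsup\omega_n\le0$ for the full sequence, and Lemma 1.4 gives $x_n\to\bar x$.

Conversely, suppose that $\{x_n\}$ is bounded. Then $\{y_n\}$ is bounded, and by (b) there is $K$ with $\|z_n\|\le K$ for all $n$. Given $\varepsilon>0$, choose $z$ with $m:=v-\varepsilon z\in Mz$. Then
$$\langle w_n-m,z_n-z\rangle=o(1)+\varepsilon\langle z,z_n-z\rangle\le o(1)+\varepsilon K^2/4.$$
Since $y_n-x_n\to0$, (2.11) gives
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-(1-\beta_n)\big(\nu\|y_n-z_n\|^2-b\varepsilon K^2/2-o(1)\big).$$
If $\liminf\|y_n-z_n\|$ were positive, a small $\varepsilon$ would force $\|x_n-z\|^2\to-\infty$. So this lower limit is zero, and $(*)$ shows that $Z\ne\emptyset$. □

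**Corollary 2.7** *Assume that $Z\ne\emptyset$. Let $u\in C$ and $R=\operatorname{dist}(u,Z)$. In Theorem 2.6 take $r_n\equiv r$, $\beta_n\equiv0$, $\alpha_n=2/(n+2)$, $f\equiv u$ and $x_1=p_0=u$. Then $x_n\to\operatorname{Proj}_Zu$ strongly, and*
$$\|x_n-u\|\le8R,\qquad\operatorname{dist}(v,Mx_n)\le\frac{88R}{rn},\quad\forall n\ge2.$$

*Proof* We adapt the recursion of Sabach and Shtern [18]. Let $\bar x=\operatorname{Proj}_Zu$. By (2.6), $r\|w_n-v\|\le6\alpha_nR$. Hence
$$\|x_{n+1}-\bar x\|\le(1-\alpha_n)\|x_n-\bar x\|+7\alpha_nR,$$
which gives $\|x_n-\bar x\|\le7R$ and $\|x_n-u\|\le8R$.

Here $\sigma_n=rn/2$, so
$$\tfrac r4(n+1)(n+2)(w_{n+1}-w_n)=d_{n+1}-\sigma_{n+1}(w_n-v).$$
By (2.6) and (2.9), the right side has norm at most $6R$. Therefore
$$\begin{aligned}\|x_{n+2}-x_{n+1}\|&\le\|y_{n+1}-y_n\|+r\|w_{n+1}-w_n\|\\&\le\frac{n+1}{n+3}\|x_{n+1}-x_n\|+\frac{16R}{(n+2)(n+3)}+\frac{24R}{(n+1)(n+2)}.\end{aligned}$$
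Multiplying by $(n+2)(n+3)$ and using induction, we get $(n+1)(n+2)\|x_{n+1}-x_n\|\le64Rn$. Thus $\|y_n-x_{n+1}\|\le80R/(n+2)$. The assertion follows from (1.5) and (2.6). □

The order $R/n$ is optimal already for solvable problems [19]. The little-$o$ estimate in (2.6) cannot be improved either. The proof combines infinitely many shift operators of the kind used in [5, 19].

**Theorem 2.8** *Let $H$ be separable and infinite-dimensional, and let $0<\varepsilon_n\to0$. Consider any deterministic method that returns a vector $\tilde w_n$ after evaluating $A$ at $n$ adaptively chosen points. There is an affine $\frac12$-inverse-strongly monotone mapping $A:H\to H$ such that, with $B=0$, we have $Z\ne\emptyset$ and*
$$\limsup_{n\to\infty}\frac{n\|\tilde w_n-v\|}{\varepsilon_n}=\infty.$$

*Proof* Write $H=\bigoplus_{j\ge1}H_j$, with each $H_j$ infinite-dimensional. Choose $2\le N_1<N_2<\cdots$ with $\varepsilon_{N_j-1}\le4^{-j}$, and put $c_j=2^{-j}N_j^{-1/2}$. Let $A=I-\bigoplus_jS_j$, where
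$$S_jx=c_je_{j,1}+\sum_{i<N_j}\langle x,e_{j,i}\rangle e_{j,i+1}+\chi_j\langle x,e_{j,N_j}\rangle e_{j,1},\quad x\in H_j.$$
The orthonormal vectors $e_{j,i}\in H_j$ and the numbers $\chi_j\in\{0,1\}$ are chosen below. For any choice, $\bigoplus_jS_j$ is nonexpansive, so $A$ is $\frac12$-inverse-strongly monotone.

If $\chi_j=0$, then $I-S_j$ vanishes at $c_j\sum_ie_{j,i}$. If $\chi_j=1$, then $\langle x-S_jx,\sum_ie_{j,i}\rangle=-c_j$ for all $x\in H_j$. In that case the least residual of $I-S_j$ is $-(c_j/N_j)\sum_ie_{j,i}$, which has norm $2^{-j}/N_j$ and is attained at $c_j\sum_i(1-i/N_j)e_{j,i}$. In both cases the point of attainment has norm at most $2^{-j}$. Hence $Z\ne\emptyset$, and $v$ is the sum of the least residuals of the blocks.

Choose the vectors $e_{j,1}$ arbitrarily. When the $i$th point is submitted, choose $e_{j,i+1}$, for every $j$ with $N_j>i$, orthogonal to $e_{j,1},\dots,e_{j,i}$ and to the first $i$ points. The value of $A$ at the $i$th point is then independent of all later choices, and of every $\chi_j$ with $N_j>i$.

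So $\chi_j$ may be fixed after $\tilde w_n$ is returned, where $n=N_j-1$. For one of its two values, the $H_j$-components of $\tilde w_n$ and $v$ are at distance at least $2^{-j-1}/N_j$. With that value, $n\|\tilde w_n-v\|/\varepsilon_n\ge2^{j-2}$. □

**Remark 2.9** We compare these results with earlier ones.

(i) If $M$ has a zero, Theorem 2.6 yields the same limit as [1, Theorem 2.4]. Restriction (a) is stronger than the condition $\sum\alpha_n=\infty$ used there. The weaker condition suffices, together with $\alpha_n\to0$, if $w_n$ is replaced by $w_{\lceil1/\alpha_n\rceil}$, at the cost of more steps of (2.5). The proof is unchanged.

(ii) Theorem 2.5 sharpens the order $O(1/n)$ of [5] to $o(1/n)$ on each fixed problem with $Z\ne\emptyset$, and it allows arbitrary step sizes in (1.1). The points at which [5] obtains nearly minimal residuals escape to infinity when $v\ne0$. Those of Corollary 2.7 converge.

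(iii) An unbounded auxiliary sequence such as $\{p_n\}$ cannot be avoided. Let $H=\mathbb R$, $B=0$ and $A\equiv1$. Suppose that the evaluation points and outputs of a deterministic method stay in $[-\rho,\rho]$. The method then behaves identically for $\tilde Ax=\min\{1,x+\rho+2\}$, and it misses the unique zero $-\rho-2$.

## 3 Applications

We apply the results to variational inequalities, convex minimization and Douglas–Rachford splitting. In Theorems 3.1–3.3, the contraction $f$ and the control sequences are as in Theorem 2.6.

Let $N_C$ be the normal cone operator of $C$. For $B=N_C$ we have $J_r=\operatorname{Proj}_C$, and $Z$ is the solution set $VI(C,A-v)$ of the variational inequality for $A-v$. Theorem 2.6 takes the following form.

**Theorem 3.1** *Suppose that, among all $w\in H$ with $VI(C,A-w)\ne\emptyset$, there is one of least norm, say $v$. Then the algorithm (2.5), (2.10) with $J_r=\operatorname{Proj}_C$ converges strongly to the point $\bar x=\operatorname{Proj}_{VI(C,A-v)}f(\bar x)$. If there is no such vector, $\{x_n\}$ is unbounded.*

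**Theorem 3.2** *Let $W:H\to\mathbb R$ be convex with $\kappa^{-1}$-Lipschitz gradient, and let $\phi$ be proper, convex and lower semicontinuous. Suppose that, among all $w$ for which $W+\phi-\langle w,\cdot\rangle$ has a minimizer, there is one of least norm, say $v$. Then (2.5), (2.10) with $C=H$, $A=\nabla W$ and $B=\partial\phi$ converges strongly to a minimizer of $W+\phi-\langle v,\cdot\rangle$. If there is no such vector, $\{x_n\}$ is unbounded.*

*Proof* By the Baillon–Haddad theorem [2], $\nabla W$ is $\kappa$-inverse-strongly monotone. Since $A+B=\partial(W+\phi)$, Theorem 2.6 applies. □

Now let $B_1$ and $B_2$ be arbitrary maximal monotone operators, with resolvents $J_{B_i}=(I+B_i)^{-1}$. Their Douglas–Rachford operator
$$T=I-J_{B_1}+J_{B_2}(2J_{B_1}-I)$$
is firmly nonexpansive. Let $v$ be its minimal displacement vector. The normal problem of [6] is to find $z$ with
$$v\in B_1z+B_2(z-v).\tag{3.1}$$

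**Theorem 3.3** *Run (2.5), (2.10) with $C=H$, $A=I-T$, $B=0$ and $\kappa=1$. If (3.1) has a solution, then $\{J_{B_1}x_n\}$ converges strongly to a solution of (3.1). Otherwise $\{x_n\}$ is unbounded.*

*Proof* Write $x=z+h$, with $z=J_{B_1}x$ and $h\in B_1z$. The equation $x-Tx=v$ says that $J_{B_2}(z-h)=z-v$, that is, $v-h\in B_2(z-v)$. Thus $J_{B_1}$ maps $Z$ onto the solution set of (3.1). Now apply Theorem 2.6 and the continuity of $J_{B_1}$. □

The Douglas–Rachford iteration itself does not have this property. In particular, the shadow convergence results of [10, 11] do not extend to general monotone operators.

**Theorem 3.4** *There are a plane $V\subset\mathbb R^3$ and a maximal monotone operator $B_2$ such that, with $B_1=N_V$, problem (3.1) has a solution and, for some $x$, the shadow sequence $\{J_{B_1}T^nx\}$ is bounded and has a circle as its cluster set.*

*Proof* Take $M$, $v$ and $x$ from the proof of Corollary 2.3. Let $V=v^\perp$, $P=\operatorname{Proj}_V$ and $Q=I-P$. Following Spingarn's partial inverse construction [20], let $B_2$ have the graph
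$$\{(Pp-Qm,\ Pm-Qp):m\in Mp\}.$$
It is monotone because $M$ is. It is maximal because the sums $(P-Q)(p+m)$ of the two components fill $\mathbb R^3$.

If $y=p+m$ with $m\in Mp$, then
$$Ty=Qy+J_{B_2}(Py-Qy)=Qy+Pp-Qm=p.$$
So $T=(I+M)^{-1}$ is the mapping of Corollary 2.3. It attains its minimal displacement vector $v$, so (3.1) is solvable. Finally, $J_{B_1}T^nx=P(T^nx+nv)$, whose cluster set is the unit circle of $V$. □

## 4 Conclusions

When a monotone inclusion has normal solutions but no zeros, subtracting the drift from a splitting orbit need not give a convergent sequence, and the orbit need not determine the normal solutions. In finite dimension and for admissible $Z$, the codimension-one theorem of [9] is the exact limit of what holds.

Two coupled viscosity iterations overcome this obstacle in every Hilbert space, with two forward-backward evaluations per step. Under restrictions (a)–(c) of Theorem 2.6, they converge strongly whenever a normal solution exists. With the parameters of Corollary 2.7, they keep the optimal residual order known for solvable problems. We have not treated the additional fixed point constraint of [1, Theorem 2.1].
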